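# Optimal retardation in design optimization when the state solver must be restarted

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider design problems whose state equation is solved by a contractive fixed point iteration, accompanied by its adjoint. One-shot methods carry the unconverged state and adjoint from one design to the next, hoping that an optimization will then cost a bounded number of simulations. We determine how much of this carrying is needed. Suppose that the solver's iterates cannot be overwritten or copied, and that they are lost after $p$ designs. Take smooth problems with $m$ design variables and known bounds on the data, near a nondegenerate minimizer, and let $Q=\min\{m,\ln(1/\varepsilon)\}$. The optimal worst-case cost of accuracy $\varepsilon$ then lies between $\log_{p+1}Q-12$ and $4\log_{p+1}Q+C$ simulations. For nested methods ($p=1$) it equals $\log_2Q$ up to an additive constant. The lower bound covers all such algorithms, including randomized ones, and holds on linear-quadratic problems that the plain one-shot iteration solves in one simulation. The upper bound comes from a recursive defect correction around one finite difference Hessian. Under global smoothness bounds, a related nested method finds stationary points of nonconvex problems without the logarithmic factor usually paid for restarts.

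**Keywords** Simultaneous analysis and design · One-shot method · Bounded retardation · Warm start · Oracle complexity

## 1 Introduction

We are concerned with problems of the form

$$(\mathrm P)\qquad \min_{y,u} f(y,u)\quad\text{s.t.}\quad y=G(y,u).$$

The state $y$ belongs to a Euclidean space $Y$ of arbitrary dimension, the design $u$ belongs to $\mathbb R^m$, and $\|G_y\|\le\rho<1$. With the shifted Lagrangian $N(y,\bar y,u)=f(y,u)+\bar y^\top G(y,u)$, the one-shot iteration reads

$$y_{k+1}=G(y_k,u_k),\qquad \bar y_{k+1}=N_y(y_k,\bar y_k,u_k)^\top,\qquad u_{k+1}=u_k-B_k^{-1}N_u(y_k,\bar y_k,u_k)^\top. \tag{1}$$

Its purpose is *bounded retardation*: the cost of an optimization should be a bounded multiple of the cost of a simulation [7, 10].

In [12], Hamdi and Griewank coordinate the three updates by an exact penalty function and observe bounded retardation numerically. They also point out that a design correction may require remeshing, and for that reason accept only significant corrections. The sequencing of the steps is studied further in [3], and multi-step variants are analyzed in [2]. All these methods continue the state and adjoint iterations across design changes.

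Is that feature necessary, and what is lost when it is restricted? The usual comparison is with a gradient method that restarts the solver at every design and tightens its tolerance gradually. Such a method spends of the order of $\ln(1/\varepsilon)$ simulations, but this says nothing about the best method with restarts.

The same question has been raised in bilevel optimization. In [9], the authors show that warm starts are dispensable for stochastic problems, while their deterministic bound keeps a logarithmic factor that warm starts remove [1]. Optimal tolerance schedules for a given outer method are derived in [19]. Multilevel methods for gradients whose cost is a power of the accuracy are studied in [17, 20]. We know of no earlier lower bound that separates all restarting methods from (1). Here we prove one, together with a matching method.

Several ingredients have precedents. For $p=1$, our recursion is a nonlinear form of Kiełbasiński's binary cascade iterative refinement [15]. It can also be viewed as a multigrid W-cycle [4, 16] whose levels are truncated iterations. The lower bound uses Gaussian conditioning, as is customary for matrix-vector queries [5], and a counting recursion akin to those of [13, 18].

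Section 2 collects estimates for truncated gradients. Section 3 constructs the method and bounds its cost. Section 4 proves the lower bounds, and Section 5 treats nonconvex problems globally.

### 1.1 Problem statement

A *sweep* at the design $u$ evaluates $f,G,N_y,N_u$ at $(y,\bar y,u)$, reports these values, and replaces the pair $z=(y,\bar y)$ by $(G,N_y^\top)$. A *run* is a sequence of sweeps that starts from a fixed initial pair $z_0$. It consists of *segments* on which the design is constant.

A *$p$-method* is an algorithm whose runs have at most $p$ segments each. It may:

- open any number of runs, and suspend and resume them;
- read all reported values;
- use random numbers and perform any measurable computation free of charge.

It may not overwrite or copy the pair of a run. Thus $p$ is the number of designs that a state can survive. We call 1-methods *nested*. Iteration (1), and any outer loop that always warm-starts the solver, consists of a single run with many segments.

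Let $\hat f(u)=f(y(u),u)$ be the reduced objective, with gradient $g$ and Hessian $H$. Starting from a pair $z$, perform $k\ge1$ sweeps at $u$, and denote the last reported $N_u^\top$ by $g_k(u;z)$. We abbreviate $g_k(u)=g_k(u;z_0)$, assume $\frac12\le\rho<1$, and put

$$\lambda=\ln(1/\rho),\qquad \omega_k=(1+\lambda k)^2\rho^k,\qquad \mathcal B=\{u:\|u\|\le2\}.$$

For $M\ge3$, let $\mathcal P(m,\rho,M)$ be the class of problems with $\|G_y\|\le\rho$ that satisfy the following two conditions.

**(A1)** On $\mathcal B$ we have $M^{-1}I\preceq H\preceq MI$, and $g(u^*)=0$ for some $u^*$ with $\|u^*\|\le1$.

**(A2)** For every $k\ge1$ and every pair $z$ reachable from $z_0$ with designs in $\mathcal B$, the derivative $g_k'(\cdot\,;z)$ is $M$-Lipschitz on $\mathcal B$, and

$$\|g_k(u;z)-g(u)\|\le M\omega_k,\qquad \|g_k'(u;z)-H(u)\|\le M\omega_k\qquad(u\in\mathcal B).$$

Condition (A1) is second order sufficiency, after a shift and scaling of $u$. Condition (A2) follows from the $C^{2,1}$ smoothness assumed in [12], by Proposition 2.1. Methods may know $m$, $\rho$, $M$ and $\varepsilon$.

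Put $L=\ln(1/\varepsilon)$. The contraction estimate guarantees an error reduction by $\varepsilon$ after $K=L/\lambda$ sweeps, and we take this as the cost of one simulation. Let $N_{\rm opt}$ be the least sweep budget with which some $p$-method finds, on every problem of the class and with probability at least $\frac12$, a design $\hat u$ with $\|\hat u-u^*\|\le\varepsilon$. The *optimal retardation* is $R_p=N_{\rm opt}/K$. Throughout, $C$ denotes constants that depend only on $M$.

**Theorem 1.1** *Let $m,p\ge1$, $L\ge4$ and $Q=\min\{m,L\}$. Put $c_1=1$ and $c_p=4$ for $p\ge2$. On the class $\mathcal P(m,\rho,M)$,*

$$\log_{p+1}Q-12\ \le\ R_p\ \le\ c_p\log_{p+1}Q+C. \tag{2}$$

*The upper bound is achieved by a deterministic method that reads only $N_u$. Moreover:*

(a) *For fixed $m$, we have $\limsup_{\varepsilon\to0}R_1\le\log_2m+5$.*

(b) *Whenever the lower bound is positive, it holds already on a family of linear-quadratic problems that iteration (1) with $B_k=I$ solves to accuracy $\varepsilon$ in $\lceil K\rceil$ sweeps.*

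(c) *If $Q'=\min\{\sqrt m,L\}\ge1600$, a nested method that performs its runs one after another, with nondecreasing lengths, needs at least $KQ'/512$ sweeps in the worst case.*

So retardation stays bounded exactly when $p+1$ is at least a fixed positive power of $Q$. At high accuracy, the best nested method costs $\log_2m$ simulations up to an absolute additive constant. Part (c) concerns the customary policy of running the solver ever longer. Whatever quasi-Newton update it is combined with, its retardation is exponentially larger than the nested optimum.

## 2 Truncated reduced gradients

The first result is a uniform version of the time-lag estimates of Griewank and Kressner [11].

**Proposition 2.1** *Let $Y_0\ni y_0$ be closed and convex with $G(Y_0\times\mathcal B)\subset Y_0$. Let $f,G$ be $C^{2,1}$ near $Y_0\times\mathcal B$, with $\|G_y\|\le\rho$ on that set. Suppose that on $Y_0\times\mathcal B$:*

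- *$\operatorname{diam}Y_0$, $(1-\rho)\|\bar y_0\|$, $\|f'\|$, $\|f''\|$ and $\operatorname{Lip}f''$ are at most $c$;*
- *$\|G_u\|$, $\|G''\|$ and $\operatorname{Lip}G''$ are at most $c(1-\rho)$.*

*Then* (A2) *holds with an $M$ that depends only on $c$.*

*Proof* See the appendix. □

For a fixed problem with bounded $Y_0$, such a $c$ always exists. The scaling by $1-\rho$ is that of pseudo-time stepping with a step size proportional to $1-\rho$.

Next we estimate the report of a run with several segments.

**Lemma 2.2** *Let $v_0,\dots,v_j\in\mathcal B$. Consider the run with $n$ sweeps at each of $v_1,\dots,v_j$, and let $\tilde g_j$ be its last reported $N_u^\top$. Then*

$$\big\|\tilde g_j-g_{jn}(v_0)-g(v_j)+g(v_0)\big\|\le M\sum_{l=1}^j\omega_n^{\,j-l+1}\|v_l-v_{l-1}\|.$$

*Proof* Let $h^l$ be the last report of the run whose $j$ blocks of $n$ sweeps use the designs $v_1,\dots,v_l,v_l,\dots,v_l$. Put $h^0=g_{jn}(v_0)$. Then

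$$h^l-h^{l-1}=g_k(v_l;z)-g_k(v_{l-1};z),$$

where $k=(j-l+1)n$ and $z$ is the pair after $l-1$ blocks. By (A2), this differs from $g(v_l)-g(v_{l-1})$ by at most $M\omega_k\|v_l-v_{l-1}\|$. Sum over $l$, and use $\omega_{tn}\le\omega_n^t$, which follows from $1+tx\le(1+x)^t$. □

For $a>0$, let $k(a)$ be the least $k\ge1$ with $M^2\omega_k\le e^{-a}$. This function is nondecreasing. Since $\lambda\le\ln2$, it satisfies

$$\lambda\,k(a)\le a+C\ln(2+a). \tag{3}$$

## 3 A cascade of design corrections

### 3.1 The recursive step

Fix a closed ball $\mathcal V\subset\mathcal B$ that contains $u^*$, and let

$$X(r)=\operatorname*{argmin}_{v\in\mathcal V}\ \hat f(v)-r^\top v .$$

By (A1), $X$ is $M$-Lipschitz and $X(0)=u^*$. An *$\eta$-corrector* is a procedure $S$ that maps each $(u,w)\in\mathcal V\times\mathbb R^m$ to a point of $\mathcal V$ with

$$\|S(u,w)-x\|\le\eta\|u-x\|,\qquad x=X(g(u)-w).$$

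Thus a corrector changes the gradient by approximately $-w$. It does not need to know $g(u)$, and this is why short runs remain useful at high accuracy.

Given an $\eta$-corrector $S$ and an integer $\beta$ with $2\le\beta\le p+1$, put $n=k(2\ln(1/\eta))$. Define $S^+(u,w)$ as follows.

**Begin**

1. Set $v_0=u$ and $v_1=S(v_0,w)$.
2. Perform a *reference run* of $(\beta-1)n$ sweeps at $v_0$, and open a second run.
3. For $j=1,\dots,\beta-1$:
   - continue the second run with $n$ sweeps at $v_j$, obtaining $\tilde g_j$;
   - set $w_j=w+\tilde g_j-g_{jn}(v_0)$ and $v_{j+1}=S(v_j,w_j)$.
4. Return $v_\beta$.

**End**

The second run has at most $p$ segments.

**Proposition 3.1** *If $\eta\le\frac19$, then $S^+$ is a $(3\eta)^\beta$-corrector.*

*Proof* Let $x=X(g(u)-w)$ and $e_j=\|v_j-x\|$. We show that $e_j\le(3\eta)^je_0$. This is clear for $j\le1$, so assume it up to some $j\ge1$.

Then $\|v_l-v_{l-1}\|\le2(3\eta)^{l-1}e_0$ for $l\le j$. Put $x_j=X(g(v_j)-w_j)$. Lemma 2.2 and $M^2\omega_n\le\eta^2$ give

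$$\|x_j-x\|\le2e_0\sum_{l=1}^j\eta^{2(j-l+1)}(3\eta)^{l-1}\le\frac{2\eta^2(3\eta)^{j-1}}{1-\eta/3}\,e_0\le\eta(3\eta)^je_0 .$$

Since $\|v_{j+1}-x_j\|\le\eta\|v_j-x_j\|$, we obtain

$$e_{j+1}\le\eta e_j+(1+\eta)\|x_j-x\|\le(3\eta)^{j+1}e_0.\qquad\square$$

### 3.2 Cost of the cascade

Let $\hat Q\ge1$ and $d=\lfloor\log_{p+1}\hat Q\rfloor+1$. Choose

$$\beta_0=\dots=\beta_{d-2}=p+1,\qquad \beta_{d-1}=\lfloor \hat Q/(p+1)^{d-1}\rfloor+1 .$$

All these numbers lie in $[2,p+1]$, and their product $\Lambda$ satisfies $\hat Q<\Lambda\le2\hat Q$. Put

$$a=a_0=L/\Lambda,\qquad a_{i+1}=\beta_ia_i,\qquad \eta_i=e^{-a_i}/9,\qquad n_i=k(2a_i+\ln81).$$

Then $a_d=L$ and $(3\eta_i)^{\beta_i}\le\eta_{i+1}$. Starting from an $\eta_0$-corrector $S_0$, Proposition 3.1 therefore yields $\eta_i$-correctors $S_i$ for $i\le d$.

At the center $u$ of $\mathcal V$, compute $w=g_k(u)$ with $k=k(L+\ln81)$, and return $\hat u=S_d(u,w)$. We have $\|X(g(u)-w)-u^*\|\le M^2\omega_k\le\varepsilon/81$. Hence

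$$\|\hat u-u^*\|\le4\eta_d+\varepsilon/81\le\varepsilon.$$

**Proposition 3.2** *If a call of $S_0$ takes at most $T_0$ sweeps, then $\lambda$ times the total number of sweeps is at most*

$$(c_pd+1)L+C\Lambda\ln(2+a)+\Lambda\lambda T_0. \tag{4}$$

*Proof* The procedure $S_{i+1}$ is called $L/a_{i+1}$ times. Each call performs $2(\beta_i-1)n_i$ sweeps of its own. By (3), this level contributes at most $4L+C(L/a_i)\ln(2+a_i)$.

For $p=1$ the reference runs can be omitted. Indeed, whenever $S_{i+1}$ is called at a point, a run of length at least $n_i$ has already been performed there. This holds for the outermost call. It passes to the two inner calls, at $v_0$ and $v_1$, because $n_i\ge n_{i-1}$. The level then takes $Ln_i/(2a_i)$ sweeps and contributes at most $L+C(L/a_i)\ln(2+a_i)$.

Since $a_i\ge2^ia$ and $\ln(2+x)/x$ is decreasing, the logarithmic terms sum to at most $C\Lambda\ln(2+a)$. The initial run contributes at most $L+C\ln(2+L)\le L+C\Lambda\ln(2+a)$. Finally, $S_0$ is called $\Lambda$ times. □

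### 3.3 The innermost corrector

We use two choices of $S_0$. Let $W(L)$ denote $\lambda$ times the cost of the resulting method.

*Gradient steps.* Take $\hat Q=L$ and $\mathcal V=\mathcal B$, so that $\frac12\le a<1$. With $k=k(\ln(4/\eta_0))$ and $v_0=u$, iterate

$$v_{j+1}=\operatorname{proj}_{\mathcal V}\big(v_j-M^{-1}(g_k(v_j)-g_k(u)+w)\big).$$

If $g_k$ were replaced by $g$, this map would have the fixed point $x=X(g(u)-w)$ and the contraction factor $1-M^{-2}$. By (A2), the replacement changes the step by at most $\eta_0\|v_j-u\|/(4M^2)$. So $e_j=\|v_j-x\|$ obeys

$$e_{j+1}\le\Big(1-\frac1{2M^2}\Big)e_j+\frac{\eta_0}{4M^2}e_0 .$$

After $C$ steps we have $e_j\le\eta_0e_0$. Thus $\lambda T_0\le C$, and (4) gives

$$W(L)\le L\,(c_p\log_{p+1}L+C). \tag{5}$$

*A reduced quasi-Newton step.* Let $c_0=\ln(108M^2)$. We use the gradient steps if $L\le4c_0m$. Otherwise we take $\hat Q=m$ and $\delta=\eta_0/(12M^2)=e^{-a-c_0}$.

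By a recursive call of the whole method, find $\tilde u$ with $\|\tilde u-u^*\|\le\delta$. Let $\mathcal V$ be the ball of radius $\delta$ about $\tilde u$. With $k=k(a+\ln72)$, form the forward difference Jacobian of $g_k$ at $\tilde u$ with step $\delta/\sqrt m$, and let $B$ be its symmetric part. This takes $m$ further runs of length $k$, because $g_k(\tilde u)$ is reported in the initial run of Section 3.2.

By (A2), for every $v\in\mathcal V$,

$$\|B-H(v)\|\le\tfrac12M\delta+M\delta+M\omega_k\le\frac{\eta_0}{4M}.$$

In particular $B\succ0$. Let $S_0(u,w)$ be the minimizer $v\in\mathcal V$ of $w^\top(v-u)+\frac12(v-u)^\top B(v-u)$. Its optimality condition says that $v=X(g(v)-w-B(v-u))$. Therefore

$$\|v-x\|\le M\|g(v)-g(u)-B(v-u)\|\le\frac{\eta_0}{4}\big(\|v-x\|+\|u-x\|\big).$$

So $S_0$ is an $\eta_0$-corrector with $T_0=0$, and (4) gives

$$W(L)\le W(a+c_0)+\Big(c_pd+1+\frac m\Lambda\Big)L+Cm\ln(2+a). \tag{6}$$

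*Proof of the upper bound in (2) and of Theorem 1.1(a)* For $L\le m$ the bound is (5). It remains to show that $W(L)\le L(c_p\log_{p+1}m+C')$ for all $L\ge4$, with $C'$ depending only on $M$. For $L\le4c_0m$ this again follows from (5).

Otherwise $a\ge2c_0$, and $L'=a+c_0$ satisfies

$$4\le L'\le\frac{3L}{2\Lambda}\le\frac34L,\qquad L'c_p\log_{p+1}m\le6L .$$

Also $m\ln(2+a)\le2L$. By induction, (6) yields

$$W(L)\le L\big(c_p\log_{p+1}m+\tfrac34C'+C\big).$$

This proves the claim with a sufficiently large $C'$.

For (a), let $p=1$, so that $\Lambda=2^d$. Put $x=m/2^d\in[\frac12,1)$ and $R=\limsup_{L\to\infty}W(L)/L<\infty$. Then (6) gives $R\le2^{-d}R+d+1+x$, that is,

$$R\le(d+1+x)+\frac{d+1+x}{2^d-1}.$$

Here $d+x=\log_2m+x-\log_2x\le\log_2m+\frac32$. The last fraction equals $\frac52$ for $m=1$ and is smaller for $m\ge2$. Hence $R\le\log_2m+5$. □

## 4 Lower bounds

In this section $Q$ is any number with $100\le Q\le\min\{m,L\}$. Let $J$ be the least integer with $\lambda J\ge4pL/Q$, and put

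$$\theta=\rho^J\le e^{-4},\qquad A=\frac{L-\ln4}{\lambda J},\qquad \nu=\lceil\sqrt A\,\rceil .$$

Since $\lambda J\le5pL/Q$, we have

$$\frac Q{8p}\le A\le\frac Q{4p},\qquad \theta^A=4\varepsilon. \tag{7}$$

### 4.1 A family of linear-quadratic problems

Fix $b\in\mathbb R^m$ with $\|b\|=\frac12$, and let $W_1,\dots,W_\nu$ be $m\times m$ matrices. The state consists of $\nu$ chains. Chain $i$ has $D_i=(i^2+i)J$ cells $y_{i,l}\in\mathbb R^m$. Define

$$G_{i,1}=2^{-i}\rho\,u,\qquad G_{i,l}=\begin{cases}\rho\,W_i\,y_{i,l-1}&\text{if } l=i^2J+1,\\ \rho\,y_{i,l-1}&\text{for all other } l\ge2,\end{cases}$$

$$f(y,u)=\tfrac12\|u-b\|^2+\sum_{i=1}^\nu2^{-i}\rho\;u^\top y_{i,D_i},\qquad z_0=0 .$$

Suppose that a run has performed $k$ sweeps with the designs $u_0,\dots,u_{k-1}$, and set $u_j=0$ for $j<0$. Its pair is then

$$y_{i,l}=2^{-i}\rho^l\begin{cases}u_{k-l}&l\le i^2J,\\ W_iu_{k-l}&l>i^2J,\end{cases}\qquad \bar y_{i,D_i+1-l}=2^{-i}\rho^l\begin{cases}u_{k-l}&l\le iJ,\\ W_i^\top u_{k-l}&l>iJ.\end{cases} \tag{8}$$

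With $\gamma_i=4^{-i}\rho^{D_i+1}$, the next sweep, at the design $u_k$, reports

$$N_u^\top=u_k-b+\sum_i\gamma_i(W_i+W_i^\top)u_{k-D_i}. \tag{9}$$

Consequently $H=I+\sum_i\gamma_i(W_i+W_i^\top)$ and $u^*=H^{-1}b$. We call the matrices *admissible* if all $\|W_i\|\le1$.

**Proposition 4.1** *For admissible matrices the problem belongs to $\mathcal P(m,\rho,3)$, with $\|H^{-1}-I\|\le\theta^2$ and $\frac14\le\|u^*\|\le1$. Iteration (1) with $B_k=I$ and $u_0=0$ satisfies $\|u_k-u^*\|\le\rho^k$ for all $k$.*

*Proof* The Jacobian $G_y$ is a weighted shift of norm at most $\rho$. Moreover $\|H-I\|\le2\sum_i\gamma_i\le\frac23\theta^2$. This gives (A1) and the bounds on $H^{-1}$ and $u^*$.

By (9), $g_k(u;z)-g(u)$ is the sum, over all $i$ with $D_i\ge k$, of terms $\gamma_i(W_i+W_i^\top)(u^{(i)}-u)$. Here the $u^{(i)}\in\mathcal B$ are determined by the history of $z$. This function is affine in $u$. Its norm is at most $3\rho^k$ and its derivative has norm at most $\rho^k$, so (A2) holds.

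In (1), the errors $e_k=u_k-u^*$ satisfy $e_{k+1}=-\sum_i\gamma_i(W_i+W_i^\top)e_{k-D_i}$. The bound $\|e_k\|\le\rho^k$ holds for $k\le0$. It propagates because $\sum_i2\gamma_i\rho^{k-D_i}\le\rho^{k+1}$. □

### 4.2 What a method can know

Let the entries of all $W_i$ be independent centered Gaussians of variance $1/(9m)$. An $m\times m$ standard Gaussian matrix has norm above $2\sqrt m+t$ with probability at most $e^{-t^2/2}$ [6, Theorem II.13]. So the matrices are admissible with probability at least $1-\nu e^{-m/2}\ge\frac12$.

Fix a $p$-method and its random numbers. On inadmissible matrices we stop it when its budget is exhausted.

The *age* of a segment is the number of sweeps that its run has performed since the segment began. It keeps growing after the run has moved on to other designs. For a segment with design $v$, we hand the method

- the product $W_i^\top v$ as soon as the age exceeds $iJ$;
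- the product $W_iv$ as soon as the age exceeds $i^2J$.

By (8), all reported values can be computed from these products.

For an integer $q\ge1$, list the segments whose age ever exceeds $qJ$, in the order in which this happens. Let $v_1,\dots,v_T$ be their designs, where $T=T_q$. Number all sweeps chronologically, and let $\sigma_t$ be the sweep in which the $t$-th listed segment reaches the age $qJ+1$. These sweeps are distinct. Let $v_{T+1}=\hat u$ be the output and $\sigma_{T+1}$ the time of stopping. Put

$$E_t=\operatorname{span}(v_1,\dots,v_t),\qquad d_t=\operatorname{dist}(u^*,E_t),\qquad d_0=\|u^*\| .$$

Finally, let $V_{i,t}$ be the span of the designs of those segments whose age exceeds $i^2J$ before $\sigma_t$.

**Lemma 4.2** *Except on an event of probability at most $\frac12m^2e^{-m/4}$, either the matrices are inadmissible or*

$$d_t\ge\theta^{(i+1)^2}\operatorname{dist}(u^*,V_{i,t}) \tag{10}$$

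*for all $1\le q\le i\le\nu$ and $1\le t\le\min\{T_q+1,m/2\}$.*

*Proof* Fix $q,i,t$, and write $V=V_{i,t}$. Let $V'$ be the span of the designs of those segments whose age exceeds $iJ$ before $\sigma_t$. Then $V\subset V'\subset E_t$. Let $\Pi,\Pi',\Pi_t$ be the orthogonal projectors onto $V^\perp$, $V'^\perp$ and $E_t^\perp$.

Condition on all $W_j$ with $j\ne i$ and on the products revealed before $\sigma_t$. This determines $V$, $V'$ and $E_t$. It also determines $W_i-\Gamma$, where $\Gamma=\Pi'W_i\Pi$.

Each revealed number is a linear functional of $W_i$, chosen on the basis of the earlier ones. Conditioning a Gaussian on such a functional leaves its orthogonal component unchanged in law. By induction over the revealed numbers, $\Gamma$ is therefore distributed as $\Pi'\tilde W\Pi$, where $\tilde W$ is a fresh copy of $W_i$.

The matrix $H_0=H-\gamma_i(\Gamma+\Gamma^\top)$ is determined by the conditioning. We may assume that it is invertible, because admissibility implies $\|H_0-I\|<1$. Put

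$$u^0=H_0^{-1}b,\qquad x=\Pi u^0,\qquad x'=\Pi'u^0,\qquad \zeta=(\Gamma+\Gamma^\top)u^0 .$$

For a unit vector $e\in E_t^\perp$, the variable $e^\top\zeta$ is distributed as $e^\top\tilde Wx+x'^\top\tilde We$. Since $e^\top x=e^\top x'=e^\top u^0$, its variance is

$$\frac{\|x\|^2+\|x'\|^2+2(e^\top u^0)^2}{9m}\ \ge\ \frac{\|x\|^2}{9m}.$$

Suppose that $x\neq0$. The space $E_t^\perp$ has dimension $D\ge m/2$, and on it the Gaussian vector $\Pi_t\zeta$ has density at most $(2\pi\|x\|^2/(9m))^{-D/2}$. A ball of radius $r$ has volume at most $(2\pi er^2/D)^{D/2}$. So $\Pi_t\zeta$ falls into any given ball of radius $\|x\|/12$ with probability at most $(e/8)^{D/2}\le e^{-m/4}$. Outside an event of this probability,

$$\|\Pi_t(u^0-\gamma_i\zeta)\|\ge\gamma_i\|x\|/12 .$$

This inequality is trivial if $x=0$.

Now let the matrices be admissible. Then $u^*=u^0-\gamma_iH^{-1}\zeta$ and $\|\zeta\|\le\|x\|+\|x'\|\le2\|x\|$. Using $\|H^{-1}-I\|\le\theta^2$ and $\gamma_i\le\theta^2/4$, we find

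$$d_t\ge\gamma_i\Big(\frac1{12}-2\theta^2\Big)\|x\|,\qquad \operatorname{dist}(u^*,V)\le(1+\theta^2)\|x\| .$$

Hence $d_t\ge\frac1{13}\gamma_i\operatorname{dist}(u^*,V)$. Moreover $\gamma_i/13\ge\theta^{i^2+2i}/26\ge\theta^{(i+1)^2}$, which gives (10). Since $\nu\le\sqrt m$, there are at most $m^2/2$ triples $(q,i,t)$, and a union bound ends the proof. □

### 4.3 Counting the sweeps

Consider an execution on admissible matrices in which all inequalities (10) hold and $\|\hat u-u^*\|\le\varepsilon$. We call it a *regular success*.

By Lemma 4.2, a method whose budget allows no regular success succeeds with probability at most $m^2e^{-m/4}<\frac12$, conditionally on admissibility. This remains true after averaging over its random numbers. Such a method therefore has success probability below $\frac12$ on some admissible problem. So it suffices to bound the cost of a regular success from below.

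Let $q$ be the least integer with $T_q+1\le m/2$, and measure progress by

$$\alpha_t=\min\{A,\ \log_\theta(d_t/d_0)\}.$$

Since $d_0\ge\frac14$ and $d_{T+1}\le\varepsilon$, (7) gives $0=\alpha_0\le\alpha_1\le\dots\le\alpha_{T+1}=A$. The next lemma says that progress over any stretch requires one run to advance by almost the same amount within that stretch.

**Lemma 4.3** *Let $0\le s<t\le T+1$ and $x=\alpha_t-\alpha_s>(q+1)^2$. Then there is an index $j$ with $s<j<t$ such that the run of segment $j$ performs at least $J(x-5\sqrt x)$ sweeps strictly between $\sigma_j$ and $\sigma_t$.*

*Proof* Let $i$ be the largest integer with $(i+1)^2<x$. Then $q\le i\le\nu$ and $i\ge\sqrt x-2$.

If $V_{i,t}\subset E_s$, then (10) would give $d_t\ge\theta^{(i+1)^2}d_s$, and so $x\le(i+1)^2$. Hence some segment $j$ with $s<j<t$ exceeds the age $i^2J$ before $\sigma_t$. Its age just after $\sigma_j$ was $qJ+1$. So its run performs at least $(i^2-q)J\ge i(i-1)J$ sweeps in between.

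Finally, $i(i-1)\ge x-5\sqrt x$. For $x\ge9$ this follows from $i\ge\sqrt x-2$, and for $x<9$ the right side is negative. □

*Proof of the lower bound in (2) and of Theorem 1.1(b)* Put $P=p+1$ and $Q=\min\{m,L\}$. We may assume that $\log_PQ>12$. With $c=q+4$, define

$$\psi(x)=(x-c\sqrt x)_+,\qquad \Psi(x)=\sum_{l\ge0}P^l\psi(x/P^l).$$

Both functions are convex and vanish on $[0,c^2]$, and $\Psi(x)=\psi(x)+P\Psi(x/P)$.

Let $F(s,t)$ be the number of sweeps that, for some $j$ with $s<j<t$, belong to the run of segment $j$ and lie strictly between $\sigma_j$ and $\sigma_t$. We claim that

$$F(s,t)\ge J\,\Psi(\alpha_t-\alpha_s). \tag{11}$$

We use induction on $t-s$. Put $x=\alpha_t-\alpha_s$. There is nothing to prove if $x\le c^2$. Otherwise Lemma 4.3 provides a run that contributes at least $J\psi(x)$ sweeps to $F(s,t)$.

Between 1 and $p$ of the indices strictly between $s$ and $t$ belong to this run. They cut $[s,t]$ into at most $P$ shorter intervals, with progress $x_1,x_2,\dots$ summing to $x$. The sweeps counted for these intervals belong to other runs and lie in disjoint periods of time. All of them are counted in $F(s,t)$. By the induction hypothesis and convexity,

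$$F(s,t)\ge J\psi(x)+J\sum_l\Psi(x_l)\ge J\psi(x)+JP\,\Psi(x/P)=J\Psi(x).$$

This proves (11). Comparing the sum with an integral gives

$$\Psi(A)=A\sum_{l\ge0}\big(1-c\sqrt{P^l/A}\big)_+\ \ge\ A\Big(\log_P\frac A{c^2}-\frac2{\ln P}\Big). \tag{12}$$

A large $q$ weakens (12), but the method has to pay for it. If $q>1$, then by minimality at least $m/4$ segments exceed the age $(q-1)J$. They belong to at least $m/(4p)\ge A$ different runs. The first $(q-1)J$ sweeps of these runs are not counted in $F(0,T+1)$. So, for every $q\ge1$, the total number of sweeps is at least

$$JA\Big(\log_PA-2\log_2(q+4)-\frac2{\ln2}+q-1\Big)\ \ge\ JA\,(\log_PA-8).$$

Here we used $2\log_2(q+4)\le2\log_25+q-1$.

By (7) and $8p\le P^3$, we have $\log_PA\ge\log_PQ-3$. Also $\lambda JA=L-\ln4$, and $\ln4\cdot\log_PQ\le2\ln L<L$. The number of sweeps therefore exceeds $K(\log_PQ-12)$. Part (b) now follows from Proposition 4.1. □

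*Proof of Theorem 1.1(c)* Use the construction with $p=1$ and $Q=Q'$. Then $A\ge Q/8\ge200$ and $JA\ge K/2$.

If $q>1$, at least $m/4$ runs are longer than $J$. They cost at least $JQ^2/4\ge JAQ\ge KQ/2$ sweeps.

If $q=1$, Lemma 4.3 shows that $\alpha_{s+1}-\alpha_s\le4$ for all $s$, since no index lies strictly between $s$ and $s+1$. Let $t$ be the first index with $\alpha_t\ge A/2$. Lemma 4.3 with $s=0$ gives a run $j<t$ of length at least $JA/4$. The runs $t,\dots,T$ come later, so they are at least as long, and there are more than $A/8-1$ of them. The total is at least $JA^2/32\ge KQ/512$. □

On these problems, a tangent and second order adjoint iteration in a fixed direction $\dot u$, started from zero, gives the same information as a run at the design $\dot u$. The lower bound for $p=1$ thus also covers Newton–Krylov methods that compute each Hessian-vector product by such an iteration.

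## 5 Global convergence

We now drop (A1) and consider nested methods on all of $\mathbb R^m$. We assume that $\hat f$ is bounded below, that $g$ is $M$-Lipschitz, and that

$$\sup_u\|g_k(u)-g(u)\|\le M\omega_k,\qquad \operatorname{Lip}(g_k-g)\le M\omega_k\qquad(k\ge1). \tag{13}$$

The following construction combines a multilevel telescoping sum [8] with corrections stored at older points [14].

**Proposition 5.1** *Assume* (13) *and $L\ge4$. Let an outer method generate, one at a time, designs $u_1,\dots,u_T$ and tolerances $1\ge\delta_1\ge\dots\ge\delta_T\ge\varepsilon$ with $\|u_{t+1}-u_t\|\le\delta_t$. Then nested runs can supply vectors $\tilde g_t$ with $\|\tilde g_t-g(u_t)\|\le\delta_t$ in at most $C(T+L\ln L)/\lambda$ sweeps altogether.*

*Proof* Put $\ell=\log_2(1/\varepsilon)$, $d=\lceil\log_2\ell\rceil$ and $b_i=2^{2^i}$. For $0\le i\le d$, let $h_i=g_{k_i}$, where $k_i$ is the least $k\geq1$ with $M\omega_k\le2^{-i-3}b_{i+1}^{-2}$. Then

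$$\lambda k_i\le C2^i,\qquad \operatorname{Lip}(h_i-h_{i-1})\le2^{-i-1}b_i^{-2},\qquad \|h_d-g\|\le\varepsilon/2 .$$

Keep points $x_1,\dots,x_d$. Reset $x_i$ to $u_t$ at $t=1$ and whenever $\|u_t-x_i\|>b_i^2\delta_t$. A reset takes one run of length $k_i$, which reports both $h_i(x_i)$ and $h_{i-1}(x_i)$. Return

$$\tilde g_t=h_0(u_t)+\sum_{i=1}^d\big(h_i(x_i)-h_{i-1}(x_i)\big).$$

This vector differs from $h_d(u_t)$ by at most $\sum_i2^{-i-1}\delta_t\le\delta_t/2$, so it is accurate enough.

If $s<t$ are consecutive resets of $x_i$, then $b_i^2\delta_t<(t-s)\delta_s$. So $t-s>b_i$ or $\delta_s/\delta_t>b_i$. There are therefore at most $1+T/b_i+\ell/2^i$ resets of $x_i$. Multiplying by $k_i$, summing over $i$, and adding $Tk_0$ gives the bound. □

**Theorem 5.2** *Under the assumptions of this section, let $L\ge4$ and $\Delta=\hat f(u_1)-\inf\hat f$. A nested method finds a design with $\|g(u)\|\le\varepsilon$ in at most $C(\Delta\varepsilon^{-2}+L\ln L)/\lambda$ sweeps.*

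*Proof* Start with $\delta=1$, and obtain $\tilde g$ from Proposition 5.1 with final tolerance $\varepsilon/6$.

- If $\|\tilde g\|>2\delta$, replace $u$ by $u-(\delta/M)\tilde g/\|\tilde g\|$. This decreases $\hat f$ by at least $\delta^2/(2M)$.
- Otherwise $\|g(u)\|\le3\delta$. Stop if $3\delta\le\varepsilon$, and halve $\delta$ if not.

Throughout we have $\delta\ge\varepsilon/6$. So there are at most $72M\Delta\varepsilon^{-2}+\log_2(6/\varepsilon)+1$ iterations, and Proposition 5.1 applies. □

In our notation, the deterministic bound of [9] without warm starts is of order $\varepsilon^{-2}\ln(1/\varepsilon)$. Theorem 5.2 removes the logarithm and so reaches the order known with warm starts [1]. It needs the Lipschitz estimate in (13), which asks for one more derivative of the data than [9] does.

## 6 Conclusion

For smooth problems near a nondegenerate minimizer, we have determined how retardation depends on the number $p$ of designs that a state can survive. No nested method has retardation bounded independently of $m$ and $\varepsilon$, even on problems where the plain one-shot iteration has none. The loss is, however, only $\log_2\min\{m,\ln(1/\varepsilon)\}$ simulations up to an additive constant. Reaching this bound requires many short runs between the long ones.

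The separation is asymptotic. We have not optimized the constants, and the lower bound in (2) is positive only for very large $Q$. Its problems are specially constructed and depend on $\varepsilon$. The upper bounds require known constants, and truncated iterates that depend smoothly on the design, a property that actual remeshing may destroy. For $p\ge2$, a factor of four remains between the leading terms of the two bounds.

## Appendix

*Proof of Proposition 2.1* In this proof, constants depend only on $c$. Put $\mu=1-\rho\le\lambda$ and $w=\mu\bar y$. Let $\dot y,\dot w$ be the derivatives of the iterates with respect to $u$, for a fixed starting pair $z$. They vanish initially, and a sweep acts by

$$\begin{aligned}
y^+&=G(y,u), & w^+&=G_y^\top w+\mu f_y^\top,\\
\dot y^+&=G_y\dot y+G_u, & \dot w^+&=G_y^\top\dot w+\mu\,(N_{yy}\dot y+N_{yu}).
\end{aligned}$$

Here $N=f+w^\top G/\mu$, so $N_{yy}$ and $N_{yu}$ are bounded and Lipschitz for bounded $w$.

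Each of the last three recursions has the form $\xi^+=\mathcal A\xi+\mu\varphi$. The matrix $\mathcal A$ has norm at most $\rho$ and is $c\mu$-Lipschitz in $(y,u)$. The term $\varphi$ is bounded and Lipschitz on bounded sets. It depends on $(y,u)$ in the recursions for $w$ and $\dot y$, and on $(y,u,w,\dot y)$ in the recursion for $\dot w$.

It follows successively that $w$, $\dot y$, $\dot w$ and their fixed points are bounded, uniformly over reachable starting pairs. The difference of two trajectories then satisfies

$$\|\Delta\xi^+\|\le\rho\|\Delta\xi\|+C\mu\,\big(\|\Delta u\|+\text{differences of the preceding variables}\big). \tag{14}$$

The same holds for $\xi=y$, with no preceding variables.

Applied to two designs with the same starting pair, (14) shows that all four variables are $C$-Lipschitz in $u$, uniformly in the number of sweeps.

Next apply (14) to a trajectory and its fixed point, with $\Delta u=0$. Since $\mu/\rho\le2\lambda$, a bounded initial error and

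$$e_{j+1}\le\rho e_j+C\mu(1+\lambda j)^r\rho^j$$

imply $e_j\le C(1+\lambda j)^{r+1}\rho^j$. The errors after $j$ sweeps are therefore at most $C(1+\lambda j)^r\rho^j$, with $r=0$ for $y$, $r=1$ for $w$ and $\dot y$, and $r=2$ for $\dot w$.

Finally,

$$g_k=f_u^\top+G_u^\top w/\mu,\qquad g_k'=N_{uu}+N_{uy}\dot y+G_u^\top\dot w/\mu$$

are $C$-Lipschitz functions of $u$ and of the four variables after $k-1$ sweeps. The limit of $g_k$ is $g$, by the adjoint formula for the reduced gradient. Since $g_k'$ converges uniformly, its limit is $H$. Together with $\omega_{k-1}\le2\omega_k$, this proves (A2). □

## References

1. Arbel, M., Mairal, J.: Amortized implicit differentiation for stochastic bilevel optimization. In: International Conference on Learning Representations (2022)
2. Bonazzoli, M., Haddar, H., Vu, T.A.: Convergence analysis of multi-step one-shot methods for linear inverse problems. arXiv:2207.10372 (2022)
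3. Bosse, T., Lehmann, L., Griewank, A.: Adaptive sequencing of primal, dual, and design steps in simulation based optimization. Comput. Optim. Appl. **57**, 731–760 (2014)
4. Brandt, A.: Multi-level adaptive solutions to boundary-value problems. Math. Comput. **31**, 333–390 (1977)
5. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: Conference on Learning Theory (2020)
6. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
7. Gauger, N., Griewank, A., Hamdi, A., Kratzenstein, C., Özkaya, E., Slawig, T.: Automated extension of fixed point PDE solvers for optimal design with bounded retardation. In: Constrained Optimization and Optimal Control for Partial Differential Equations. Springer, Basel (2012)
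8. Giles, M.B.: Multilevel Monte Carlo path simulation. Oper. Res. **56**, 607–617 (2008)
9. Grazzi, R., Pontil, M., Salzo, S.: Bilevel optimization with a lower-level contraction: optimal sample complexity without warm-start. J. Mach. Learn. Res. **24**, 1–37 (2023)
10. Griewank, A.: Projected Hessians for preconditioning in one-step one-shot design optimization. In: Large Scale Nonlinear Optimization, pp. 151–171. Springer, Berlin (2006)
11. Griewank, A., Kressner, D.: Time-lag in derivative convergence for fixed point iterations. ARIMA, 87–102 (2005)
12. Hamdi, A., Griewank, A.: Reduced quasi-Newton method for simultaneous design and optimization. Comput. Optim. Appl. **49**, 521–548 (2011)
13. Hansel, G.: Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de n variables. C. R. Acad. Sci. Paris **258**, 6037–6040 (1964)
14. Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. In: Advances in Neural Information Processing Systems 26 (2013)
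15. Kiełbasiński, A.: Iterative refinement for linear systems in variable-precision arithmetic. BIT **21**, 97–103 (1981)
16. Nash, S.G.: A multigrid approach to discretized optimization problems. Optim. Methods Softw. **14**, 99–116 (2000)
17. Paing, A., Jacot, A.: Convex optimization is free when accuracy is expensive. arXiv:2609.35418 (2026)
18. Paterson, M.S., Fischer, M.J., Meyer, A.R.: An improved overlap argument for on-line multiplication. SIAM-AMS Proc. **7**, 97–111 (1974)
19. Van Dessel, G., Glineur, F.: Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787 (2023)
20. Weissmann, S., Wilson, A., Zech, J.: Multilevel optimization for inverse problems. arXiv:2204.13732 (2022)
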